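# On the Tightness of Marginalization for the Binary-Input Deterministic MAC

Claude

*Autonomous unpublished manuscript*

***Abstract*—Calvo, Palomar, Fonollosa, and Vidal bound the capacity region of a discrete memoryless multiple-access channel (DMAC) from the inside by optimizing over correlated inputs and keeping only the marginals of the solution. Their main theorem states that this bound is exact for every two-user binary-input deterministic DMAC. In this paper, we give a short, self-contained proof of that theorem using elementary entropy inequalities, with no Lagrange duality or optimality conditions. For a non-constant channel of this class and positive, unequal rate weights, every relaxed solution already has independent inputs, unless the channel is the binary adder. For the adder, every relaxed solution has uniform marginals, and these achieve capacity. The proof holds whichever optimal solutions the algorithm selects.**

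***Index Terms*—Multiple-access channel (MAC), capacity region, convex relaxation, marginalization.**

## I. Introduction

THE capacity of a single-user discrete memoryless channel is the maximum of a concave function of the input distribution. The capacity region of the discrete memoryless multiple-access channel (DMAC) also has a single-letter description [1], [2], but the inputs must be independent, and product distributions do not form a convex set. Even with binary alphabets, the Karush-Kuhn-Tucker (KKT) conditions of the resulting problem do not guarantee optimality [3].

Calvo, Palomar, Fonollosa, and Vidal [4], [5] proposed to drop independence, solve the convex problem that remains, and replace its solution by the product of its marginals. Their main theorem [5, Thm. 1] states that this method, called marginalization, recovers the capacity region of every two-user binary-input deterministic DMAC.

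The proof in [5] is divided according to the number of output letters, and its difficulty lies in the ternary case. A classification due to Vinck [6] leaves two channels, the binary switching MAC (BS-MAC) and the binary adder MAC (BA-MAC). The first is treated through two lemmas and three corollaries that rest on a saddle-point and KKT analysis of the relaxed problem. The second falls outside those conditions, and its tightness is stated in [5, Sec. IV-B] without a written argument.¹

The capacity regions of both channels are classical [6]–[8]. The correlated-input region of the BA-MAC was computed by Fawzi and Fermé [9] in their study of non-signaling assistance. Earlier, Saeedi Bidokhti and Kramer [10] used concavity and symmetry to reduce a related optimization for this channel to doubly symmetric inputs. Such a reduction shows that *some* optimizer has uniform marginals, whereas marginalization acts on whichever optimizer it is given.

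In this work, we keep the division by output size of [5] and the two canonical channels of [6], and replace the optimality conditions by two observations:

- A user can reach the full entropy of its input only if the inputs are independent. This settles every non-constant channel other than the BA-MAC.
- For the BA-MAC, the weighted sum-rate is bounded by a function of the probability that the inputs agree. Equality at the optimum forces uniform marginals.

The classification and the capacity bounds that we need are proved along the way. Beyond basic properties of entropy and convex sets, the proof uses only Pinsker's inequality.

The rest of the paper has three sections. Section II defines the relaxed problem and the marginalization bound. Section III states the theorem and examines its hypotheses, and Section IV concludes. The theorem is proved in the Appendix.

¹Our comparison is with the journal paper [5]; the full text of its conference precursor [4] was not available to us. We know of no later proof of the theorem.

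## II. The Capacity Region and Its Relaxation

### A. The Capacity Region of a Deterministic DMAC

Let $X_1,X_2\in\{0,1\}$ and $Y=\phi(X_1,X_2)$, where $\phi$ maps $\{0,1\}^2$ onto $\mathcal Y$. Logarithms are in base 2, and $h$ is the binary entropy function.

For a joint input distribution $\mathbf P$, let $\mathcal R(\mathbf P)$ be the set of nonnegative pairs $\mathbf R=(R_1,R_2)$ satisfying

$$R_1\le H(Y|X_2),\qquad R_2\le H(Y|X_1),\qquad R_1+R_2\le H(Y). \tag{1}$$

Since $H(Y|X_1X_2)=0$, the right hand sides equal $I(X_1;Y|X_2)$, $I(X_2;Y|X_1)$, and $I(X_1X_2;Y)$. The capacity region $\mathcal C$ is the closed convex hull of the union of the sets $\mathcal R(\mathbf P)$ over product distributions $\mathbf P$ [1], [2]. For $\theta\in[0,1]$, we write

$$C^\star(\theta)=\max_{\mathbf R\in\mathcal C}\ \theta R_1+(1-\theta)R_2. \tag{2}$$

### B. Marginalization

The relaxed problem of [5] is

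$$\underset{\mathbf R,\ \mathbf P}{\text{maximize}}\quad \theta R_1+(1-\theta)R_2\qquad\text{subject to}\quad \mathbf R\in\mathcal R(\mathbf P), \tag{3}$$

where $\mathbf P$ ranges over all joint distributions. Its value is at least $C^\star(\theta)$. We call a rate pair *feasible* if it belongs to $\mathcal R(\mathbf P)$ for some joint distribution $\mathbf P$.

**Algorithm 1** Marginalization [5, Alg. 2]. For each $\theta\in[0,1]$:

1. Take any solution $(\mathbf R,\mathbf P)$ of (3).
2. Form the product $\mathbf Q$ of the marginals of $\mathbf P$.
3. Return any maximizer $\mathbf r(\theta)$ of $\theta r_1+(1-\theta)r_2$ over $\mathcal R(\mathbf Q)$.

The inner bound $\mathcal R^{\mathsf i}_{\mathsf{marg}}\subseteq\mathcal C$ is the rate region spanned by these points. That is, it is the smallest closed convex subset of $\mathbb R_+^2$ that contains every $\mathbf r(\theta)$ and is stable under lowering either rate. Remark 1 discusses the role of the closure.

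## III. Performance Analysis of Marginalization

### A. Analytical Results

*Lemma 1:* If $\mathbf R\in\mathcal R(\mathbf P)$, then $R_k\le H(X_k)\le 1$ for $k=1,2$. If $R_k=H(X_k)$ for some $k$, and in particular if $R_k=1$, then $\mathbf P$ is a product distribution.

*Proof:* We have $R_1\le H(Y|X_2)\le H(X_1|X_2)=H(X_1)-I(X_1;X_2)$, and likewise for $R_2$. ∎

The next lemma is the familiar sum-rate bound of the BA-MAC, and the two-summand case of a theorem of Mateev [11] and of Shepp and Olkin [12]. We derive it from Pinsker's inequality, $D(P\|Q)\ge\|P-Q\|_1^2/(2\ln 2)$ [8, Lemma 12.6.1].

*Lemma 2:* If $X_1,X_2$ are independent bits and $Y=X_1+X_2$, then $H(Y)\le 3/2$. Uniform bits give equality.

*Proof:* Let $s=\mathbb E\{(-1)^{X_1}\}$ and $t=\mathbb E\{(-1)^{X_2}\}$, so that

$$P_Y(0)+P_Y(2)=\frac{1+st}{2},\qquad P_Y(0)-P_Y(2)=\frac{s+t}{2}.$$

Uniform bits produce the output distribution $Q=(\frac14,\frac12,\frac14)$, whose entropy is $3/2$. Since $\|P_Y-Q\|_1\ge|P_Y(0)-P_Y(2)|$, Pinsker's inequality gives $D(P_Y\|Q)\ge (s+t)^2/8\ge st/2$. Hence

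$$H(Y)=\mathbb E\{-\log Q(Y)\}-D(P_Y\|Q)=\frac32+\frac{st}{2}-D(P_Y\|Q)\le\frac32. \qquad ∎$$

*Theorem 1:* Consider a two-user binary-input deterministic DMAC and any choice of maximizers in Algorithm 1. Then

$$\theta r_1(\theta)+(1-\theta)r_2(\theta)=C^\star(\theta)\qquad\text{for all }\theta\in(0,1),\ \theta\ne\tfrac12, \tag{4}$$

and consequently $\mathcal R^{\mathsf i}_{\mathsf{marg}}=\mathcal C$.

*Proof:* See the Appendix. ∎

### B. Remarks and Examples

Nothing in this subsection is used to prove Theorem 1.

*Remark 1:* The closure in the definition of $\mathcal R^{\mathsf i}_{\mathsf{marg}}$ only absorbs one tie. For every channel of the class other than the BS-MAC, the Appendix shows that $\mathcal C$ is a point, a segment, a triangle, a square, or a pentagon. By (4), it is already spanned by $\mathbf r(1/4)$ and $\mathbf r(3/4)$.

For the BS-MAC, labeled as in the Appendix, $\mathcal C$ is spanned by the arc $(h(p),p)$, $1/2\le p\le 1$. The argument given there applies to every $\theta\in(0,1)$ and yields the point with $p/(1-p)=2^{(1-\theta)/\theta}$. Moreover, $\mathbf r(0)=(0,1)$. The remaining endpoint $(1,1/2)$ is an admissible value of $\mathbf r(1)$, but so is $(1,0)$. Thus the closure is unnecessary if $\mathbf r(1)=(1,1/2)$, and necessary otherwise.

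*Example - Equal weights:* The identity (4) can fail at $\theta=1/2$. Let $Y=X_1X_2$, and give the inputs $01,10,11$ probabilities $\frac14,\frac14,\frac12$. Then $H(Y)=1$ and $H(Y|X_k)=\frac34h(\frac13)>\frac12$, so this distribution solves (3) with $\mathbf R=(\frac12,\frac12)$. After marginalization, the sum-rate is at most $h(9/16)<1$, while the sum-capacity is 1.

*Example - One ternary input:* With arbitrary choices of maximizers, the theorem does not extend to larger input alphabets. Let $X_1\in\{0,1\}$ and $X_2\in\{0,1,2\}$, and let $Y$ be the indicator of $X_2>X_1$. The point $(0,1)$ belongs to $\mathcal C$.

For $\theta\le1/2$, problem (3) is solved by $\mathbf R=(0,1)$ and $X_2=X_1+B$, where $X_1,B$ are independent uniform bits. The product of the marginals has $H(Y|X_1)=h(1/4)$. For $\theta>1/2$, it is solved by $\mathbf R=(1,0)$ with $X_1$ uniform and $X_2=1$, for which $H(Y|X_1)=0$. With these choices, $R_2\le h(1/4)<1$ throughout $\mathcal R^{\mathsf i}_{\mathsf{marg}}$.

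## IV. Conclusions

Tightness of marginalization for two-user binary-input deterministic DMACs follows from elementary entropy bounds and their equality cases. With positive, unequal weights, the adder is the only non-constant channel of the class for which a relaxed solution can have dependent inputs. Its relaxed solutions still have the capacity-achieving marginals, which are all that the algorithm retains.

## Appendix: Proof of Theorem 1

If $|\mathcal Y|=1$, all rates vanish and there is nothing to prove. Otherwise, fix $\theta\in(0,1)$ with $\theta\ne1/2$, and let $(\mathbf R,\mathbf P)$ be any solution of (3).

If $\mathbf P$ is a product distribution, then $\mathbf Q=\mathbf P$. The point $\mathbf r(\theta)\in\mathcal C$ then attains the value of (3), which is at least $C^\star(\theta)$, and (4) follows. By Lemma 1, it is therefore sufficient to find a user with $R_k=1$ or $R_k=H(X_k)$.

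- *Quaternary output.* Independent uniform inputs make $(1,1)$ feasible. Hence $\mathbf R=(1,1)$.

- *Binary output.* Here $R_1+R_2\le1$. Call user $k$ active if $\phi$ depends on $x_k$. An inactive user has rate 0, and an active user can reach rate 1 when the other input is fixed at a suitable letter. The weights are positive and distinct, so the optimum gives $R_k=1$ to the active user of largest weight.

With ternary output, exactly two of the four input pairs share an output letter. They differ either in one coordinate or in both. After relabeling letters and possibly exchanging the users, which replaces $\theta$ by $1-\theta$, they are $\{00,01\}$ or $\{01,10\}$.

- *The pairs $\{00,01\}$ (BS-MAC).* Let $p=\Pr\{X_1=1\}$. Then $R_1\le h(p)$ and $R_2\le H(Y|X_1)=pH(X_2|X_1=1)\le p$. Now keep the distribution of $X_1$, and take $X_2$ uniform and independent of it. Since $Y$ determines $X_1$, the three bounds in (1) become $h(p)$, $p$, and $h(p)+p$. Thus $(h(p),p)$ is feasible, and optimality forces $R_1=h(p)=H(X_1)$.

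This proves (4) for all channels but one, for which we find the marginals directly.

- *The pairs $\{01,10\}$ (BA-MAC).* We may take $Y=X_1+X_2$ and, by symmetry, $\theta<1/2$. Let $Z$ be the indicator of $X_1=X_2$, and let $p=\Pr\{Z=1\}$. Given either input, $Y$ and $Z$ determine each other. Also, $Y=1$ if $Z=0$, and $Y=2X_1$ if $Z=1$. Therefore

  $$H(Y|X_k)=H(Z|X_k)\le h(p),\qquad H(Y)=h(p)+pH(X_1|Z=1)\le h(p)+p. \tag{5}$$

  All these bounds are attained when $X_1$ is uniform and independent of $Z$, because the same is then true of $X_2$. From (1) and (5),

  $$\theta R_1+(1-\theta)R_2\le\theta H(Y)+(1-2\theta)H(Y|X_1)\le\theta p+(1-\theta)h(p). \tag{6}$$

  The last expression is strictly concave in $p$, and its maximizer $q$ satisfies $q/(1-q)=2^{\theta/(1-\theta)}\in(1,2)$. Hence $\frac12<q<\frac23<h(\frac23)<h(q)$, so the distribution that attains (5) with $p=q$ makes $(q,h(q))$ feasible.

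  Our optimal solution must therefore have $p=q>0$ and equality throughout (6). This gives $H(Z|X_1)=H(Z)$ and $H(X_1|Z=1)=1$. So $X_1$ is independent of $Z$ and uniform, and then $X_2$ is uniform too. Thus $\mathbf Q$ is uniform, and $\mathcal R(\mathbf Q)$ is given by $R_1\le1$, $R_2\le1$, and $R_1+R_2\le3/2$. By Lemmas 1 and 2, this pentagon contains the region of every product distribution. It therefore equals $\mathcal C$, which proves (4).

Finally, suppose that some point of $\mathcal C$ lies outside $\mathcal R^{\mathsf i}_{\mathsf{marg}}$. A line strictly separates it from this compact convex set. Since the set is stable under lowering rates, the normal can be taken nonnegative, say $(\theta,1-\theta)$. Strict separation survives a small change of $\theta$, so we may assume $\theta\notin\{0,\frac12,1\}$. This contradicts (4), and hence $\mathcal R^{\mathsf i}_{\mathsf{marg}}=\mathcal C$. □
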